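\documentclass{amsart}
\title[Stable linkage-based $HC$ methods]{Stable linkage-based hierarchical clustering methods beyond single linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathfrak{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\err}{err}

\begin{document}

\begin{abstract} Single linkage is stable in the Gromov-Hausdorff sense, while average linkage and complete linkage are not. We characterize the stable methods among all those defined by an increasing linkage function, and we show that they are abundant. Every such method whose linkage function lies between single and complete linkage coincides, on all inputs of a given precision and range, with a Lipschitz linkage-based method. For average and complete linkage we construct Lipschitz linkage-based methods which run in polynomial time, fix ultrametric spaces, and return exactly the classical dendrogram on inputs which are not close to a tie. The Lipschitz constants do not depend on the number of points. They are optimal up to an absolute factor, even among methods which are not linkage-based.
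\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A linkage-based hierarchical clustering ($HC$) method builds a dendrogram by repeatedly merging the closest blocks, where closeness is measured by a linkage function. Single linkage ($SL$), average linkage ($AL$) and complete linkage ($CL$) are the basic examples. There is an old tension among them. $AL$ and $CL$ are often preferred because $SL$ merges two blocks as soon as one pair of points is close, which is known as the chaining effect. On the other hand, $AL$ and $CL$ depend discontinuously on the data, and continuity was one of the arguments of Jardine and Sibson \cite{JS} in favour of $SL$. Carlsson and M\'emoli gave this argument a quantitative form, regarding the output $\T(X)$ of a method as an ultrametric space.

\begin{prop}\cite[Proposition 26]{CM} If $\T$ is single linkage and $X,Y$ are finite metric spaces, then $d_{GH}(\T(X),\T(Y))\leq d_{GH}(X,Y)$.
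\end{prop}

Mart\'inez-P\'erez \cite{MP1} took up the problem of stability for arbitrary linkage functions. He showed that normal faithful linkage-based methods are semi-stable, that is, continuous at ultrametric inputs. He also showed that a wide class of unchaining conditions, including the one which defines his method $SL(\alpha)$ \cite{MP2}, destroys stability. He concluded that Gromov-Hausdorff stability is rare. Two questions remain. Which linkage-based methods are stable? Can a stable one behave like $AL$ or $CL$? To our knowledge, the only stable linkage-based methods in the literature are $SL$ and its reparametrizations.

We answer both questions for increasing linkage functions, those for which the successive merging heights increase strictly. This class contains $SL$, $AL$ and $CL$. Our starting point is that each such method has a unique linkage function $\ell^*$ satisfying
\[\ell^*(A\cup B,C)=\min\{\ell^*(A,C),\ell^*(B,C)\}\quad\text{unless both sides exceed }\ell^*(A,B).\]
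We call $\ell^*$ the normal form of the method. We prove that the method is stable if and only if $\ell^*$ is continuous, and semi-stable if and only if $\ell^*$ is continuous at ultrametric spaces. See Theorem \ref{Th: char}.

The identity above is preserved by taking minima. This allows us to regularize a method without leaving the linkage-based class. Consider any increasing linkage function between those of $SL$ and $CL$, and let $0<\eps\leq D$. We prove that there is a $(2+2D/\eps)$-Lipschitz linkage-based method which gives the same dendrogram on \emph{every} input whose distances are multiples of $\eps$ not exceeding $D$. The number of points is arbitrary, ties are allowed, and no continuity is assumed. See Theorem \ref{Th: grid}. Thus, on data of fixed precision and range, stability imposes no restriction at all on these methods.

For $AL$ and $CL$ we give an efficient construction. It yields a normal, faithful, $(1+2D/\eps)$-Lipschitz linkage-based method which runs in polynomial time. This method returns the classical dendrogram whenever the nonzero distances lie in $[\eps,D]$ and each classical merge beats its competitors by at least $\eps$. See Theorem \ref{Th: margin}. For $CL$ the method can be made scale preserving, see Theorem \ref{Th: CL}. By Proposition \ref{Prop: lower}, no $HC$ method of any kind improves the order $D/\eps$.

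Several earlier ideas are related to ours. Ackerman and Ben-David \cite{AB} characterized linkage-based hierarchies by locality and outer consistency, following \cite{ABL}. Our merging rules are in the same spirit, but keep track of heights. Fluck \cite{F} describes the dendrograms on a fixed set by functions on its cuts, and formula (\ref{Eq: cut}) below is a description of this kind. We obtain Lipschitz bounds by minimizing with a linear penalty, as in McShane's extension theorem \cite{Mc}. Rolle and Scoccola \cite{RS} obtain stable density-based methods from stable multiparameter clusterings, and Section \ref{Sec: classical} has a similar pattern, with a tolerance for ties as the extra parameter. Their stability, however, refers to a distance between metric measure spaces. Dreveton, Grossglauser, Kuroda and Thiran \cite{DGKT} use a separation test to prune a linkage tree once it is built, whereas we use one while the tree is being built.

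The paper is organized as follows.

Section \ref{Sec: background} fixes the notation. Section \ref{Sec: normal} introduces the normal form, and Section \ref{Sec: stable} uses it to characterize stability and semi-stability.

Section \ref{Sec: grid} deals with inputs of finite precision. Section \ref{Sec: classical} contains the stable versions of $AL$ and $CL$ and the lower bound. Section \ref{Sec: discussion} discusses the scope of the results.

\section{Background and notation}\label{Sec: background}

A \emph{space} is a nonempty finite set $X$ with a distance function $d$, that is, a symmetric nonnegative function which vanishes exactly on the diagonal. The triangle inequality is assumed only when we say \emph{metric space}. We write $\|\cdot\|$ for the supremum norm. A \emph{pair} $(A,B)$ consists of two disjoint nonempty subsets of a space, and its \emph{cross distances} are the numbers $d(a,b)$ with $a\in A$, $b\in B$. It is a \emph{cut} of $X$ if $A\cup B=X$.

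An $HC$ method $\T$ assigns to each space $X$ an ultrametric space $\T(X)=(X,u_X)$. Its dendrogram $\theta_X(t)$, $t\geq0$, is the partition defined by the relation $u_X\leq t$. For $t>0$, $\theta_X(t^-)$ is the partition defined by $u_X<t$. We refer to $t$ as height or time. The height of the root is $h(X):=\max u_X$.

\begin{definition} A \textbf{linkage function} assigns a number $\ell(A,B)>0$ to every pair, so that:
\begin{itemize}
\item[(L1)] $\ell(A,B)=\ell(B,A)$, and this number depends only on the isometry type of $A\cup B$ together with its partition $\{A,B\}$;
\item[(L2)] $\ell(A,B)$ does not decrease when cross distances are increased;
\item[(L3)] given spaces $A,B$ and $r$ in the range of $\ell$, some choice of cross distances gives $\ell(A,B)>r$.
\end{itemize}
\end{definition}

This is the definition used in \cite{ABL,MP1}, without the convention that the range be countable. The functions $\ell^{SL}$, $\ell^{AL}$ and $\ell^{CL}$ are the minimum, the mean and the maximum of the cross distances.

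The \textbf{standard linkage-based method} $\T(\ell)$ is defined as follows \cite{CM,MP1}. Let $\Theta_0$ be the partition into points and $R_0=0$. At step $i\geq1$, let $R_i$ be the least value of $\ell$ on two blocks of $\Theta_{i-1}$. Join by an edge all pairs of blocks which attain it, and obtain $\Theta_i$ by merging each connected component. The process ends when one block remains. We say that $\ell$ is \textbf{increasing} if $R_0<R_1<\cdots$ for every space. In this case $\theta_X(t)=\Theta_i$ for the last $i$ with $R_i\leq t$. Only (L1) is needed for this construction.

Following \cite{MP1}, a method is \textbf{faithful} if it fixes every ultrametric space. The method $\T(\ell)$ is \textbf{normal} if $\ell\leq \ell^{CL}$ on the blocks of its dendrograms and $u_X$ is at least the single linkage ultrametric $u_X^{SL}$. The function $\ell$ is \textbf{scale preserving} if it is positively homogeneous of degree one in $d$.

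A \emph{correspondence} between $X$ and $Y$ is a set $\tau\subset X\times Y$ which projects onto both factors. Its distortion is
\[\dis\tau:=\max\{|d_X(x,y)-d_Y(x',y')| : (x,x'),(y,y')\in\tau\},\]
and $d_{GH}(X,Y)=\frac12\min_\tau\dis\tau$. Let $\dis_\T\tau$ be the distortion of the same correspondence computed with $u_X$ and $u_Y$. A \emph{correspondence of pairs} between $(A,B)$ and $(A',B')$ is a correspondence between $A\cup B$ and $A'\cup B'$ contained in $(A\times A')\cup(B\times B')$.

\begin{definition} A method $\T$ is \textbf{stable} if $X\mapsto\T(X)$ is continuous for $d_{GH}$ on finite metric spaces, and \textbf{semi-stable} if this map is continuous at every finite ultrametric space \cite{MP1}. It is \textbf{$K$-Lipschitz} if $\dis_\T\tau\leq K\dis\tau$ for every correspondence between two spaces.
\end{definition}

A $K$-Lipschitz method satisfies $d_{GH}(\T(X),\T(Y))\leq K\,d_{GH}(X,Y)$, so it is stable.

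\section{A normal form for linkage-based HC methods}\label{Sec: normal}

Given any method $\T$, let
\[\ell_\T(A,B):=\min\{u_{A\cup B}(a,b) : a\in A,\ b\in B\}.\]
This is the first time at which $\T$, applied to $A\cup B$, forms a block meeting both $A$ and $B$. For $x\neq y$ we have
\begin{equation}\label{Eq: cut}
u_X(x,y)=\max\{\ell_\T(A,B) : (A,B)\text{ is a cut of }X,\ x\in A,\ y\in B\}.
\end{equation}
Indeed, each term is at most $u_X(x,y)$, and equality holds for $A=\{z: u_X(x,z)<u_X(x,y)\}$.

\textbf{Notation:} If $\ell$ is increasing, we write $\ell^*:=\ell_{\T(\ell)}$.

\begin{definition} A symmetric function $\ell$ on pairs is \textbf{coherent} if, for all disjoint nonempty $A,B,C$, the numbers $\ell(A\cup B,C)$ and $\min\{\ell(A,C),\ell(B,C)\}$ are equal unless both exceed $\ell(A,B)$. Equivalently, for every $t\leq\ell(A,B)$,
\begin{equation}\label{Eq: coherent}
\ell(A\cup B,C)\leq t\iff \ell(A,C)\leq t\ \text{ or }\ \ell(B,C)\leq t.
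\end{equation}
\end{definition}

\begin{lemma}\label{Lemma: min} Let $(\ell_i)$ be a family of coherent functions on the pairs of a space $X$, and let $(c_i)$ be constants. If $\ell=\min_i(\ell_i+c_i)$, the minimum being attained at every pair, then $\ell$ is coherent.
\end{lemma}

\begin{proof} If $t\leq\ell(A,B)$, then $t-c_i\leq\ell_i(A,B)$ for all $i$. Hence (\ref{Eq: coherent}) holds for $\ell_i$ and $t-c_i$. Each side of (\ref{Eq: coherent}) holds for $\ell$ and $t$ if and only if it holds for $\ell_i$ and $t-c_i$ for some $i$.
\end{proof}

\begin{prop}\label{Prop: coherent} If $\ell$ is positive, coherent and satisfies (L1), then it is increasing and $\ell^*=\ell$. In particular, (\ref{Eq: cut}) holds for $\T(\ell)$ with $\ell$ on the right-hand side.
\end{prop}

\begin{proof} Claim: Suppose that $\ell\geq r$ on all pairs of blocks of a partition, and let $A,B$ be disjoint nonempty unions of blocks. Then $\ell(A,B)\geq r$, with equality if and only if $\ell(P,Q)=r$ for some blocks $P\subset A$, $Q\subset B$.

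We use induction on the number of blocks in $A\cup B$. If there are more than two, we may assume that $A$ splits into two nonempty unions of blocks $A_1,A_2$. By induction, $\ell(A_1,A_2)\geq r$ and $m:=\min\{\ell(A_1,B),\ell(A_2,B)\}\geq r$. By coherence, either $\ell(A,B)=m$ or both numbers exceed $r$. So $\ell(A,B)\geq r$, with equality exactly when $m=r$, and the claim follows.

Apply the claim to $\Theta_{i-1}$ with $r=R_i$. No edge joins two different blocks of $\Theta_i$, so $R_{i+1}>R_i$. Given a cut $(A,B)$, let $i$ be the first step with an edge between $A$ and $B$. Then $\ell^*(A,B)=R_i$, and the claim gives $\ell(A,B)=R_i$.
\end{proof}

We shall need the converse for methods which are not presented by a linkage function.

\begin{definition} A \textbf{merging rule} is a condition on a pair $(P,Q)$ and a time $t>0$ which is symmetric, invariant under isometries of pairs, and remains true when cross distances are decreased. Given a method, let $G_X(t)$ be the graph on the blocks of $\theta_X(t^-)$ whose edges are the pairs satisfying the condition at time $t$. The method \textbf{follows} the rule if $\theta_X(t)$ is always obtained by merging the components of $G_X(t)$.
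\end{definition}

If $\ell$ is an increasing linkage function, then $\T(\ell)$ follows the rule $\ell(P,Q)\leq t$.

\begin{lemma}\label{Lemma: local} Suppose that $\T$ follows a merging rule.
\begin{itemize}
\item[a)] If $S$ is a union of blocks of $\theta_X(t)$, then $\theta_S(s)=\theta_X(s)|_S$ for all $s\leq t$.
\item[b)] If $A,B$ are disjoint nonempty unions of blocks of $\theta_X(t^-)$, then $\ell_\T(A,B)\geq t$, with equality if and only if $G_X(t)$ has an edge between $A$ and $B$.
\end{itemize}
\end{lemma}

\begin{proof} If a) fails, there is a least $s\leq t$ at which the partitions differ, and $s>0$. They agree at $s^-$, so $G_S(s)$ is an induced subgraph of $G_X(s)$. No edge of $G_X(s)$ leaves $S$. Hence the partitions agree at $s$, a contradiction.

For b), part a) shows that $\theta_{A\cup B}(t^-)$ is the restriction of $\theta_X(t^-)$. So $G_{A\cup B}(t)$ is the subgraph of $G_X(t)$ induced on $A\cup B$, and the statement follows.
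\end{proof}

\begin{theorem}\label{Th: normal} If $\T$ follows a merging rule, then $\ell_\T$ is coherent, satisfies (L1) and (L2), and $\T=\T(\ell_\T)$. If $\ell$ is an increasing linkage function, then $\ell^*$ is the unique coherent linkage function which defines $\T(\ell)$. Moreover, $\ell^{SL}\leq\ell\leq\ell^{CL}$ implies $\ell^{SL}\leq\ell^*\leq\ell^{CL}$.
\end{theorem}

\begin{proof} Let $X$ be the disjoint union of $A,B,C$, and let $m$ be the least value of $u_X$ on points from two different parts. The parts are unions of blocks of $\theta_X(m^-)$, and $G_X(m)$ has an edge between two of them. We apply Lemma \ref{Lemma: local}b. If some edge joins $C$ to $A\cup B$, then $\ell_\T(A\cup B,C)$ and $\min\{\ell_\T(A,C),\ell_\T(B,C)\}$ both equal $m$. Otherwise both exceed $m=\ell_\T(A,B)$. Thus $\ell_\T$ is coherent.

Considering the least time of disagreement, as in Lemma \ref{Lemma: local}, we see that $\T$ commutes with isometries. This gives (L1). Let $d'$ be obtained from $d$ by increasing the cross distances of $(A,B)$. The same argument shows that the two dendrograms on $A\cup B$ agree before the time $\ell_\T(A,B)$ computed with $d$. Indeed, the edges inside $A$ and inside $B$ are the same, and an edge between $A$ and $B$ for $d'$ would also be one for $d$. This gives (L2). By Proposition \ref{Prop: coherent} and (\ref{Eq: cut}), $\T=\T(\ell_\T)$.

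Now let $\ell$ be an increasing linkage function. Looking at the first edge between $A$ and $B$, we get $\ell^*(A,B)=\ell(P,Q)$ for some $P\subset A$, $Q\subset B$. This proves the last assertion. It also proves (L3), since a large constant cross distance makes $\ell(P,Q)>r$ for all such $P,Q$. Uniqueness follows from Proposition \ref{Prop: coherent}.
\end{proof}

We call $\ell^*$ the \textbf{normal form} of $\ell$.

\section{Stability and semi-stability of HC methods}\label{Sec: stable}

\begin{definition} Let $X$ be a finite metric space with at least two points. A linkage function $\ell$ is \textbf{continuous at $X$} if $\ell(A_k,B_k)\to\ell(A,B)$ whenever $(A,B)$ is a cut of $X$ and the metric pairs $(A_k,B_k)$ are related to it by correspondences of pairs with distortion tending to $0$. It is continuous at the one-point space if $\ell(A_k,B_k)\to0$ for all metric pairs with $\diam(A_k\cup B_k)\to0$.
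\end{definition}

Stability compares outputs only up to isometry, so it does not say which points are clustered together. The main step in the next theorem is to recover this information.

\begin{theorem}\label{Th: char} Let $\ell$ be an increasing linkage function, let $\T=\T(\ell)$, and let $\mathcal C$ be a class of finite metric spaces closed under taking subspaces. The following are equivalent.
\begin{itemize}
\item[a)] $\T$ is continuous for $d_{GH}$ at every $X\in\mathcal C$.
\item[b)] The height of the root, $h$, is continuous for $d_{GH}$ at every $X\in\mathcal C$.
\item[c)] If $\tau_k$ are correspondences between $X\in\mathcal C$ and finite metric spaces $X_k$, and $\dis\tau_k\to0$, then $\dis_\T\tau_k\to0$.
\item[d)] The normal form $\ell^*$ is continuous at every $X\in\mathcal C$.
\end{itemize}
In particular, $\T$ is stable if and only if $\ell^*$ is continuous at every finite metric space, and semi-stable if and only if $\ell^*$ is continuous at every finite ultrametric space.
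\end{theorem}

\begin{proof} The implications c)$\Rightarrow$a)$\Rightarrow$b) and c)$\Rightarrow$d) follow from the definitions. We prove that each of b) and d) implies c). Let $X,X_k,\tau_k$ be as in c), and write $u_k,\theta_k$ for the output on $X_k$. For large $k$, $\dis\tau_k$ is smaller than every nonzero distance of $X$, so $\tau_k$ is the graph of a surjection $\pi_k\colon X_k\to X$.

Assume b). Then $h(S_k)\to h(S)$ whenever $S_k\subset X_k$ and $\pi_k(S_k)=S$. Let $\Theta_0,\dots,\Theta_m$ and $R_0<\dots<R_m$ be the partitions and heights for $X$. Let $\Theta_j^k$ be the preimage of $\Theta_j$. Let $c_j^k$ be the least value of $u_k$ on points in different blocks of $\Theta_j^k$, with $c_m^k=\infty$.

Claim 1. If $t>R_j$ and $c_j^k>t$ along a subsequence, then $\theta_k(t)=\Theta_j^k$ for large $k$ in that subsequence.

For $B\in\Theta_j$, the set $\pi_k^{-1}(B)$ is a union of blocks of $\theta_k(t)$. Also, $h(\pi_k^{-1}(B))\to h(B)$, and $h(B)\leq R_j<t$ by Lemma \ref{Lemma: local}a. By the same lemma, $\pi_k^{-1}(B)$ is eventually a single block.

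Claim 2. $\liminf_k c_j^k\geq R_{j+1}$ for every $j<m$.

Otherwise take the least $j$ for which this fails, and a subsequence with $c_j^k\to c<R_{j+1}$. The graph $G_{X_k}(c_j^k)$ has an edge $\{P_k,Q_k\}$ whose ends lie in different blocks of $\Theta_j^k$. By Lemma \ref{Lemma: local}, $h(P_k\cup Q_k)=c_j^k$. Passing to a further subsequence, $P=\pi_k(P_k)$ and $Q=\pi_k(Q_k)$ do not depend on $k$. They lie in different blocks of $\Theta_j$, and
\begin{equation}\label{Eq: contra}
\ell^*(P,Q)\leq h(P\cup Q)=c.
\end{equation}
If $j=0$, then $P,Q$ are blocks of $\Theta_j$. By Claim 1, the same holds if $c>R_j$. In both cases Lemma \ref{Lemma: local}b gives $\ell^*(P,Q)\geq R_{j+1}$, contradicting (\ref{Eq: contra}).

In the remaining case $j\geq1$ and $c\leq R_j$. Since $c_j^k\geq c_{j-1}^k$, the minimality of $j$ gives $c=R_j$. Claim 1, applied to $j-1$ and any $t\in(R_{j-1},R_j)$, shows that $P$ and $Q$ are unions of blocks of $\Theta_{j-1}=\theta_X(R_j^-)$. No edge of $G_X(R_j)$ joins them. So $\ell^*(P,Q)>R_j=c$, which again contradicts (\ref{Eq: contra}).

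By the two claims, for each positive $t\notin\{R_1,\dots,R_m\}$, the partition $\theta_k(t)$ is eventually the preimage of $\theta_X(t)$. Taking values of $t$ close to each $R_j$, we obtain c).

Assume now d). Let $F_k=\pi_k^{-1}(x)$ for some $x\in X$. By (\ref{Eq: cut}) and continuity at the one-point space, $h(F_k)\to0$. If $X$ is a point we are done. Otherwise $\ell^*(F_k,X_k\setminus F_k)$ has a positive limit, so for some fixed $t>0$ the set $F_k$ is eventually a union of blocks of $\theta_k(t)$. By Lemma \ref{Lemma: local}a, $u_k\leq h(F_k)$ on $F_k$ for large $k$. Therefore $\ell^*$ tends to $0$ uniformly on the cuts of $X_k$ which split a fibre of $\pi_k$. The other cuts are preimages of the finitely many cuts of $X$, and on them $\ell^*$ converges to the corresponding value. Now (\ref{Eq: cut}) gives c).
\end{proof}

\begin{example} Let $a<b<c$ be points of the real line and let $\ell$ be $\ell^{AL}$ or $\ell^{CL}$. Then $\ell^*(\{a,b\},\{c\})$ equals $c-b$ if $c-b\leq b-a$, and it equals $\ell(\{a,b\},\{c\})$ otherwise. So $\ell^*$ jumps at $c-b=b-a$. This is the known instability of $AL$ and $CL$.
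\end{example}

We shall use the following quantitative criterion.

\begin{prop}\label{Prop: Lip} Let $\ell$ be a coherent linkage function with $\ell\leq K\ell^{SL}$. Suppose that $\ell(A',B')\leq\ell(A,B)+K\dis\tau$ for every correspondence of pairs $\tau$ between $(A,B)$ and $(A',B')$. Then $\T(\ell)$ is $K$-Lipschitz.
\end{prop}

\begin{proof} Let $\tau$ be a correspondence between $X$ and $Y$ of distortion $\gamma$, and let $(x,x'),(y,y')\in\tau$. By symmetry it suffices to show that $u_Y(x',y')\leq u_X(x,y)+K\gamma$, and we may assume $x'\neq y'$. Choose a cut $(A',B')$ of $Y$ with $x'\in A'$, $y'\in B'$ and $\ell(A',B')=u_Y(x',y')$.

If some point of $X$ is related to both $A'$ and $B'$, then $\ell^{SL}(A',B')\leq\gamma$, so $u_Y(x',y')\leq K\gamma$. Otherwise $\tau$ is a correspondence of pairs between $(A',B')$ and a cut $(A,B)$ of $X$ with $x\in A$, $y\in B$. Then $u_Y(x',y')\leq\ell(A,B)+K\gamma\leq u_X(x,y)+K\gamma$.
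\end{proof}

\section{Stable extensions of HC methods}\label{Sec: grid}

\begin{theorem}\label{Th: grid} Let $\ell$ be an increasing linkage function with $\ell^{SL}\leq\ell\leq\ell^{CL}$, and let $0<\eps\leq D$. There is an increasing linkage function $\hat\ell$ such that:
\begin{itemize}
\item $\T(\hat\ell)$ is $(2+2D/\eps)$-Lipschitz;
\item $\T(\hat\ell)$ and $\T(\ell)$ give the same dendrogram on every space whose distances belong to $\eps\mathbb Z\cap[0,D]$.
\end{itemize}
\end{theorem}

\begin{proof} Let $K=2+2D/\eps$. A \emph{rounding} of a space $(X,d)$ is a symmetric function $p\colon X\times X\to\eps\mathbb Z_{\geq0}$ which vanishes on the diagonal, and possibly elsewhere. Its error is
\[\err(p):=\max\{0,\|p-d\|-\eps/2\}.\]
Taking nearest multiples of $\eps$ gives a rounding of error $0$.

For $S\subset X$, let $S/p$ be the set of classes of the equivalence relation on $S$ generated by $p(x,y)=0$. The distance between two classes is the least value of $p$ between them. Define
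\[\ell_p(A,B):=\begin{cases}\eps/2&\text{if $p$ vanishes somewhere on }A\times B,\\ \ell^*(A/p,B/p)&\text{otherwise.}\end{cases}\]
In the second case $(A/p,B/p)$ is a cut of $(A\cup B)/p$, and the value is at least $\eps$ because $\ell^*\geq\ell^{SL}$. In both cases $\ell_p(A,B)\geq\min_{A\times B}p$, so
\begin{equation}\label{Eq: lowp}
\ell_p(A,B)\geq\ell^{SL}(A,B)-\eps/2-\err(p).
\end{equation}
Let $\psi(s)=\min\{Ks,D+s\}$ and set
\[\hat\ell(A,B):=\min\Big\{\psi(\ell^{SL}(A,B)),\ \min_p\big(\ell_p(A,B)+K\err(p)\big)\Big\},\]
where $p$ ranges over the roundings of $A\cup B$. The minimum is attained, since only finitely many roundings have error below a given bound.

Claim 1. $\hat\ell$ is a linkage function.

It is positive and satisfies (L1). By (\ref{Eq: lowp}), $\hat\ell\geq\ell^{SL}-\eps/2$, which gives (L3). Let $d'$ be obtained from $d$ by increasing cross distances, and let $p'$ be a rounding of $d'$. Define $p$ by replacing each cross value $p'(a,b)$ with its minimum with a nearest multiple of $\eps$ to $d(a,b)$. The error of $p$ for $d$ is at most the error of $p'$ for $d'$. Also, $\ell_p(A,B)\leq\ell_{p'}(A,B)$, by (L2) for $\ell^*$. This gives (L2).

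Claim 2. $\hat\ell$ is coherent, hence increasing.

Let $p$ be a rounding of $X$ and let $A,B,C\subset X$ be disjoint and nonempty. If $p$ vanishes somewhere on $(A\cup B)\times C$, then $\ell_p(A\cup B,C)$ and $\min\{\ell_p(A,C),\ell_p(B,C)\}$ both equal $\eps/2$. If it does not, but it vanishes somewhere on $A\times B$, both exceed $\ell_p(A,B)=\eps/2$. In the remaining case the coherence of $\ell^*$ applies to $A/p$, $B/p$, $C/p$. So $\ell_p$ is coherent.

Restricting a rounding to a subspace does not increase its error, and a rounding of a subspace extends to $X$ with the same error. Hence, for all pairs in $X$, we may let $p$ range over the roundings of $X$ in the definition of $\hat\ell$. The function $\psi\circ\ell^{SL}$ is coherent because $\psi$ is monotone. The claim follows from Lemma \ref{Lemma: min}.

Claim 3. $\T(\hat\ell)$ is $K$-Lipschitz.

We use Proposition \ref{Prop: Lip}. Clearly $\hat\ell\leq K\ell^{SL}$. Let $\tau$ be a correspondence of pairs between $(A,B)$ and $(A',B')$, of distortion $\gamma$. The values of $\psi\circ\ell^{SL}$ on the two pairs differ by at most $K\gamma$. So it suffices to prove that, for every rounding $p$ of $A\cup B$ with error $\delta$,
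\begin{equation}\label{Eq: goal}
\hat\ell(A',B')\leq\ell_p(A,B)+K(\delta+\gamma).
\end{equation}
If $\delta+\gamma\geq\eps/2$, then by (\ref{Eq: lowp}) the right-hand side is at least
\[\ell^{SL}(A',B')+(K-2)(\delta+\gamma)\geq\ell^{SL}(A',B')+D\geq\hat\ell(A',B').\]

Suppose that $\delta+\gamma<\eps/2$. Let
\[p'(x',y'):=\min\{p(x,y):(x,x'),(y,y')\in\tau\}.\]
This is a rounding of $A'\cup B'$ with error at most $\delta+\gamma$. If $x,y$ are related to the same point, then $p(x,y)\leq\gamma+\delta+\eps/2<\eps$, so $p(x,y)=0$. If $p(x,y)=0$, including the case $x=y$, then $p'$ vanishes on any two points related to $x$ and $y$. If $p'(x',y')=0$, then $p$ vanishes on some two points related to $x'$ and $y'$. These three facts show that $\tau$ induces a bijection between the classes of $p$ and those of $p'$. By the definition of $p'$, this bijection is an isometry, and $p'$ vanishes somewhere on $A'\times B'$ if and only if $p$ does on $A\times B$. Hence $\ell_{p'}(A',B')=\ell_p(A,B)$, and (\ref{Eq: goal}) follows.

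Finally, let the distances of $X$ belong to $\eps\mathbb Z\cap[0,D]$, and let $(A,B)$ be a cut. The rounding $p=d$ contributes the value $\ell^*(A,B)\leq D$. Any other rounding has error at least $\eps/2$ and contributes more than $D$. Also, $\psi(\ell^{SL}(A,B))\geq\psi(\eps)\geq D$. So $\hat\ell=\ell^*$ on the cuts of $X$, and the dendrograms agree by (\ref{Eq: cut}).
\end{proof}

\begin{cor} Let $\ell$ be as in Theorem \ref{Th: grid}. On any finite collection of inputs with rational distances, $\T(\ell)$ coincides with a stable standard linkage-based method.
\end{cor}

\section{Stable versions of average linkage and complete linkage}\label{Sec: classical}

In this section $\lambda$ is a linkage function such that:
\begin{itemize}
\item[(R1)] $\ell^{SL}\leq\lambda\leq\ell^{CL}$;
\item[(R2)] $\lambda(A\cup B,C)\geq\min\{\lambda(A,C),\lambda(B,C)\}$ for all disjoint nonempty $A,B,C$;
\item[(R3)] replacing $d$ with $d'$ changes $\lambda(A,B)$ by at most $\|d-d'\|$.
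\end{itemize}
Both $\ell^{AL}$ and $\ell^{CL}$ have these properties. Condition (R2) is a form of Bruynooghe's reducibility \cite{Br}, and it implies that $\lambda$ is increasing.

\begin{definition} A space has \textbf{margin} $\eps>0$ for $\lambda$ if, whenever $A,B$ are joined by an edge at step $i$ of $\T(\lambda)$, every other block $C\in\Theta_{i-1}$ satisfies $\lambda(A,C),\lambda(B,C)\geq R_i+\eps$. It is \textbf{$\eps$-separated} if its nonzero distances are at least $\eps$.
\end{definition}

A space has some positive margin if and only if no block is ever incident to two edges of the same step. In that case we say that it has \emph{no ties}.

We first define an auxiliary method with a waiting time $\sigma\geq0$. Two blocks which have just merged keep their separate linkage values for a time $\sigma$. They are treated as a unit only if nothing else has joined them in the meantime. There are two versions. Version I applies to any $\lambda$ and depends on a fixed number $\eta>0$. Version II applies to $\lambda=\ell^{CL}$.

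\begin{itemize}
\item[1.] At each time $t\geq0$ there is a partition $L_t$ of $X$ into \emph{pieces}. Initially the pieces are the points.
\item[2.] Two pieces $P,Q$ are \emph{adjacent} at time $t$ if $\Lambda(P,Q)\leq t$, with $\Lambda$ as defined below. The blocks of $\theta^\sigma(t)$ are the unions of the connected components of this graph.
\item[3.] A block which is \emph{ripe} at time $t$ is \emph{fused}: immediately after time $t$ it becomes a single piece. Pieces obtained by fusion are \emph{solid}. Fusing a block which is already a solid piece has no effect and is not counted.
\end{itemize}

In version I, a block $B$ is ripe at time $t$ in two cases:
\begin{itemize}
\item[a)] $t=\eta+\sigma/2$ and $\diam B<\eta-\sigma/2$, and then $B$ is called an \emph{atom};
\item[b)] $B$ consists of exactly two pieces $P,Q$, both solid, and $\Lambda(P,Q)+\sigma\leq t$.
\end{itemize}
Thus every solid piece is a union of atoms. If each of two disjoint sets $P,Q$ is a point or a union of atoms, we contract every atom contained in $P$ or $Q$ to a point, measure the distances between the resulting points with $\ell^{CL}$, and let $\Lambda(P,Q)$ be the value of $\lambda$ on the contracted pair. Atoms prevent nearly coincident points from changing the weights in an average.

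In version II, $\Lambda=\ell^{CL}$, and $B$ is ripe at time $t$ if $\diam B+\sigma\leq t$.

In both versions $\ell^{SL}\leq\Lambda\leq\ell^{CL}$. Suppose that two pieces $P,Q$ are split into parts $P'$ and $Q'$, which in version I are required to be points or unions of atoms. Then
\begin{equation}\label{Eq: split}
\Lambda(P,Q)\geq\min_{P',Q'}\Lambda(P',Q').
\end{equation}
This is clear in version II. In version I, the parts which are points fill up whole atoms. Group them into those atoms and apply (R2). Then replace such an atom with one of its points, which does not increase $\Lambda$ by (L2).

By (\ref{Eq: split}), a piece created by a fusion at time $t$ has $\Lambda>t$ with every other piece. Therefore two pieces can become adjacent only at the time $\Lambda(P,Q)$. Fusions can occur only at the times $\eta+\sigma/2$, $\Lambda(P,Q)+\sigma$ and $\diam B+\sigma$, respectively. There are finitely many events, blocks never split, and there is one block for $t\geq\diam X$. So $\theta^\sigma$ is a dendrogram.

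\textbf{Notation:} Let $\T^\sigma$ be this method and let $\ell_\sigma:=\ell_{\T^\sigma}$.

\begin{lemma}\label{Lemma: sigma} The function $\ell_\sigma$ is a coherent linkage function and $\ell^{SL}\leq\ell_\sigma\leq\ell^{CL}$. If $\sigma\geq2\ell^{SL}(A,B)$, then $\ell_\sigma(A,B)=\ell^{SL}(A,B)$.
\end{lemma}

\begin{proof} Let $B$ be a block of $\theta^\sigma(t^-)$. Before time $t$, no piece inside $B$ is adjacent to a piece outside it, and ripeness is decided block by block. So the pieces and atoms of $B$ at time $t$ are those obtained by running the process on $B$ alone. Hence $\T^\sigma$ follows this rule: $B,B'$ are joined at time $t$ if the separate runs on $B$ and $B'$ have pieces $P,Q$ at time $t$ with $\Lambda(P,Q)\leq t$. The separate runs do not involve cross distances, so by (L2) this is a merging rule. Theorem \ref{Th: normal} applies.

The bounds follow from those for $\Lambda$, and they imply (L3). No fusion occurs before time $\sigma/2$, so the pieces are points at all times $t\leq\sigma/2$. This gives the last assertion.
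\end{proof}

The methods $\T^\sigma$ need not be stable. The key fact is that a perturbation of the input can be absorbed by increasing $\sigma$. In the next lemma distinct points may be at distance $0$. The process still makes sense, with $\Lambda(\{x\},\{y\})=d(x,y)$.

\begin{lemma}\label{Lemma: inter} Let $d,d'$ be distance functions on the same set with $\|d-d'\|\leq\gamma$. Consider a first process with data $(d,\sigma)$ and a second one with data $(d',\sigma+2\gamma)$. Denote their blocks by $\theta,\theta'$ and their pieces by $L,L'$. For every $t\geq0$:
\begin{itemize}
\item[i)] every set fused by the second process before time $t+\gamma$ is fused by the first before time $t$, and if it is an atom of the second then it is an atom of the first;
\item[ii)] $\theta(t)$ refines $\theta'(t+\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof} We use induction on the finitely many times $t$ at which the first process has an event at $t$ or the second has one at $t+\gamma$. At $t=0$, i) is vacuous, since the second process fuses nothing before time $\gamma$.

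Suppose that i) holds at $t$ and ii) holds at all earlier times. Each piece of $L_t$ is a point or an earlier block of $\theta$, so it lies in a block of $\theta'(t+\gamma)$. By i), it is also a union of pieces of $L'_{t+\gamma}$. Let $P,Q\in L_t$ be adjacent. By (\ref{Eq: split}), there are pieces $P'\subset P$ and $Q'\subset Q$ of $L'_{t+\gamma}$ with $\Lambda_d(P',Q')\leq t$. The two processes contract $P',Q'$ in the same way, so (R3) gives $\Lambda_{d'}(P',Q')\leq t+\gamma$. Hence $P$ and $Q$ lie in the same block of $\theta'(t+\gamma)$. This proves ii) at $t$.

Now let the second process fuse $B$ at time $t+\gamma$. By ii), $B$ is a union of blocks of $\theta(t)$. We check that the first process fuses $B$ at time $t$ or earlier.

In version I, case a), we have $t=\eta+\sigma/2$ and
\[\diam_dB\leq\diam_{d'}B+\gamma<\eta-\sigma/2\leq t.\]
All pieces of $L_t$ inside $B$ are mutually adjacent. So $B$ is a single block of $\theta(t)$, and it is an atom.

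In version I, case b), we have $B=P\cup Q$, and by i) the first process has already fused $P$ and $Q$. Since $B$ is a union of pieces of $L_t$, either $B$ is a solid piece of $L_t$, or $P$ and $Q$ are. In the latter case
\[\Lambda_d(P,Q)+\sigma\leq\Lambda_{d'}(P,Q)+\gamma+\sigma\leq t,\]
so $B$ is a ripe block of $\theta(t)$.

In version II, $\diam_dB+\sigma\leq\diam_{d'}B+\gamma+\sigma\leq t$. Again $B$ is a single block of $\theta(t)$, and it is ripe.

Thus i) holds up to and including the next event, which completes the induction.
\end{proof}

\begin{lemma}\label{Lemma: pairs} If there is a correspondence of pairs of distortion $\gamma$ between $(A,B)$ and $(A',B')$, then $\ell_{\sigma+2\gamma}(A',B')\leq\ell_\sigma(A,B)+\gamma$.
\end{lemma}

\begin{proof} Replacing points with several copies at distance $0$ replaces blocks and solid pieces with their preimages. Indeed, copies of a point are adjacent from time $0$, and neither diameters nor the values of $\Lambda$ depend on the number of copies. Pull back the two distance functions to the correspondence, regarded as a set. They differ by at most $\gamma$. Apply Lemma \ref{Lemma: inter}ii at $t=\ell_\sigma(A,B)$.
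\end{proof}

\begin{lemma}\label{Lemma: finite} For each space with $n$ points there are numbers $0=\sigma_0<\dots<\sigma_N$ such that the dendrogram $\theta^\sigma$ does not depend on $\sigma\in[\sigma_j,\sigma_{j+1})$, where $\sigma_{N+1}=\infty$. These numbers and dendrograms can be computed with a number of arithmetic operations and evaluations of $\lambda$ which is polynomial in $n$.
\end{lemma}

\begin{proof} Apply Lemma \ref{Lemma: inter}i with $d'=d$, first waiting time $0$ and $\gamma=\sigma/2$. It shows that, for every $\sigma$, each piece is a point or a set fused for waiting time $0$, and each atom is an atom for waiting time $0$. Any two of these sets are nested or disjoint, so there are fewer than $2n$ of them. Let $V$ consist of $0$ and the values of $\Lambda$ on their disjoint pairs. It has $O(n^2)$ elements, including all distances.

Adjacencies appear only at times in $V$, and fusions occur only at $\eta+\sigma/2$ or at times $v+\sigma$ with $v\in V$. At equal times, adjacencies come first. So the dendrogram is determined by which of the inequalities
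\[w\leq\eta+\sigma/2,\qquad w\geq\eta-\sigma/2,\qquad w\leq v+\sigma\qquad(v,w\in V)\]
hold. Each has the form $\sigma\geq c$. Take $\sigma_1,\dots,\sigma_N$ to be the positive thresholds $c$. There are $O(n^4)$ of them, and each run has $O(n^2)$ events.
\end{proof}

\begin{lemma}\label{Lemma: agree} Let $X$ have margin $\eps$ for $\lambda$, and let $\sigma<\eps$. In version I, assume also that $X$ is $\eps$-separated and $\eta=\eps/2$. Then $\T^\sigma$ and $\T(\lambda)$ give the same dendrogram on $X$.
\end{lemma}

\begin{proof} Let $\theta$ be the dendrogram of $\T(\lambda)$. By the margin condition, each of its merges involves exactly two blocks. By that condition and (R2), a block created at height $r$ is not merged again before height $r+\eps$.

In version I we have $0<\eta-\sigma/2$ and $\eta+\sigma/2<\eps$. So every point becomes an atom before any adjacency appears, and $\Lambda=\lambda$. In version II, by induction, each block of $\theta$ has diameter equal to the height at which it is created.

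We show by induction on the events that $L_t=\theta((t-\sigma)^-)$, this being the partition into points if $t\leq\sigma$. Assume this at time $t$. Let $P,Q$ be two pieces, and let $r\geq t-\sigma$ be the first height at which $\theta$ merges one of them with some block. If they are merged with each other, then $\lambda(P,Q)=r$. Otherwise $\lambda(P,Q)\geq r+\eps>t$. Since $\sigma<\eps$, the merges of $\theta$ with heights in $[t-\sigma,t]$ involve disjoint pairs of pieces. We have just seen that these are exactly the adjacent pairs. Hence $\theta^\sigma(t)=\theta(t)$. In both versions, such a pair is ripe at time $t$ exactly when its height is $t-\sigma$. This preserves the formula for $L_t$.
\end{proof}

For $\kappa>0$, define
\begin{equation}\label{Eq: def}
\lambda^\kappa(A,B):=\min_{\sigma\geq0}\big(\ell_\sigma(A,B)+\kappa\sigma\big).
\end{equation}

\begin{prop}\label{Prop: kappa} In either version, $\lambda^\kappa$ is an increasing linkage function with $\ell^{SL}\leq\lambda^\kappa\leq\ell^{CL}$. The method $\T(\lambda^\kappa)$ is normal, faithful and $(1+2\kappa)$-Lipschitz. It can be computed with polynomially many arithmetic operations and evaluations of $\lambda$.
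\end{prop}

\begin{proof} By Lemma \ref{Lemma: finite}, the minimum in (\ref{Eq: def}) is attained at one of the numbers $\sigma_j$ for the space $A\cup B$. Since the standard algorithm evaluates its linkage function polynomially many times, this also proves the last assertion.

The bounds and (L1)--(L3) follow from Lemma \ref{Lemma: sigma}, taking $\sigma=0$ for the upper bound. By Lemma \ref{Lemma: min}, $\lambda^\kappa$ is coherent, hence increasing.

Taking $\sigma=2\ell^{SL}(A,B)$ gives $\lambda^\kappa\leq(1+2\kappa)\ell^{SL}$. Given a correspondence of pairs of distortion $\gamma$, choose $\sigma$ optimal for $(A,B)$. By Lemma \ref{Lemma: pairs},
\[\lambda^\kappa(A',B')\leq\ell_{\sigma+2\gamma}(A',B')+\kappa(\sigma+2\gamma)\leq\lambda^\kappa(A,B)+(1+2\kappa)\gamma.\]
So Proposition \ref{Prop: Lip} applies.

Formula (\ref{Eq: cut}), for the coherent functions $\lambda^\kappa\geq\ell^{SL}$, gives $u_X\geq u_X^{SL}$. Thus the method is normal. In an ultrametric space, all cross distances between two disjoint balls are equal, so $\lambda^\kappa$ takes this common value on them. By induction on the steps, the blocks at height $t$ are the closed balls of radius $t$. Thus the method is faithful.
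\end{proof}

\begin{theorem}\label{Th: margin} Let $\lambda$ be $\ell^{AL}$, $\ell^{CL}$ or any linkage function satisfying (R1)--(R3), and let $0<\eps\leq D$. There is a standard linkage-based method, with an increasing linkage function, such that:
\begin{itemize}
\item it is normal, faithful and $(1+2D/\eps)$-Lipschitz;
\item it gives the same dendrogram as $\T(\lambda)$ on every $\eps$-separated space with margin $\eps$ and diameter at most $D$;
\item it uses polynomially many arithmetic operations and evaluations of $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof} Take $\T(\lambda^\kappa)$ in version I, with $\eta=\eps/2$ and $\kappa=D/\eps$. By Proposition \ref{Prop: kappa}, only the second statement remains. Let $(A,B)$ be a cut of such a space. For $\sigma<\eps$, Lemma \ref{Lemma: agree} gives $\ell_\sigma(A,B)=\lambda^*(A,B)$. For $\sigma\geq\eps$, we have $\kappa\sigma\geq D\geq\lambda^*(A,B)$. So $\lambda^\kappa=\lambda^*$ on all cuts, and (\ref{Eq: cut}) finishes the proof.
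\end{proof}

\begin{theorem}\label{Th: CL} For every $\kappa>0$ there is an increasing, scale preserving linkage function whose method is normal, faithful, $(1+2\kappa)$-Lipschitz and computable in polynomial time, and coincides with $CL$ on every space $X$ with margin $\diam(X)/\kappa$.
\end{theorem}

\begin{proof} Take $\lambda^\kappa$ in version II. Multiplying $d$ and $\sigma$ by the same factor multiplies $\ell_\sigma$ by that factor, so $\lambda^\kappa$ is scale preserving. Now repeat the previous proof with $D=\diam X$ and $\eps=D/\kappa$.
\end{proof}

Taking $\eps=1/k$ and $D=k$ in Theorem \ref{Th: margin}, we obtain:

\begin{cor} Let $\T$ be $AL$ or $CL$. There is a sequence of stable, normal, faithful, standard linkage-based methods $\T_k$ such that, for every space $X$ with no ties, $\T_k(X)=\T(X)$ for all large $k$.
\end{cor}

\begin{example}\label{Ex: bridge} The following space is of the kind used in \cite[Section 5]{MP1} to test unchaining. Let $X=B_1\cup B_2$, where each $B_i$ has at least two points and all distances inside it equal $1$. Let one cross distance be $2$ and the others $3$. Single linkage merges $B_1$ and $B_2$ at height $2$.

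In version II, if $\sigma<1$ both sets are fused before time $2$, and $\ell_\sigma(B_1,B_2)=3$. If $\sigma\geq1$, then $\ell_\sigma(B_1,B_2)=2$. So $\lambda^\kappa(B_1,B_2)=\min\{3,2+\kappa\}$. For $\kappa=1$ we get a $3$-Lipschitz method which ignores the bridge and keeps the two blocks apart until height $3$.
\end{example}

\begin{prop}\label{Prop: lower} Let $\lambda$ be $\ell^{AL}$ or $\ell^{CL}$, and let $0<\eps\leq D/4$. Let $\T$ be any $HC$ method which agrees with $\T(\lambda)$ on all $\eps$-separated metric spaces with margin $\eps$ and diameter at most $D$. If $d_{GH}(\T(X),\T(Y))\leq K\,d_{GH}(X,Y)$ for all finite metric spaces, then $K\geq D/(24\eps)$. If $D/\eps$ is a multiple of $4$, the same bound holds when the agreement is assumed instead on the metric spaces with distances in $\eps\mathbb Z\cap[0,D]$.
\end{prop}

\begin{proof} On $\{a,a',b,c\}$ put $d(a,a')=D/4$, $d(a,c)=d(a',c)=D$, $d(a,b)=d(a',b)=r$ and $d(b,c)=s$. Let $X$ correspond to $(r,s)=(D/2,D/2+\eps)$ and $Y$ to $(r,s)=(D/2+\eps,D/2)$. Both are metric spaces of the required kind, and $d_{GH}(X,Y)\leq\eps/2$. In both, $a$ and $a'$ merge first. At height $D/2$ the point $b$ joins $\{a,a'\}$ in $X$, and it joins $c$ in $Y$.

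For $AL$, the roots have heights $(5D+2\eps)/6$ and $(3D+2\eps)/4$. These differ by $(D-2\eps)/12\geq D/24$. For $CL$, the outputs are not isometric and their distances lie in $\{0,D/4,D/2,D\}$, so every correspondence between them has distortion at least $D/4$. In both cases $d_{GH}(\T(X),\T(Y))\geq D/48$.
\end{proof}

\section{Discussion}\label{Sec: discussion}

Gromov-Hausdorff stability does not single out $SL$ among linkage-based methods. This remains true if we ask for a Lipschitz bound independent of the number of points, together with normality, faithfulness, scale preservation and polynomial running time. By Theorem \ref{Th: margin} and Proposition \ref{Prop: lower}, reproducing $AL$ or $CL$ down to margin $\eps$ costs a Lipschitz constant of order $D/\eps$, whether or not the method has to be linkage-based.

There is no conflict with the instability theorem of \cite{MP1}. That theorem concerns methods which keep $\ell^{SL}$ and forbid certain merges. Our methods change the linkage function, so that the delay of a merge shrinks continuously as the input approaches a tie. Example \ref{Ex: bridge} shows that this is enough to ignore a bridge.

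The results have some limits. Margins may be small for large data sets, and exact agreement then requires a large constant. The $K$-Lipschitz methods constructed here satisfy $u_X\leq Ku_X^{SL}$, by (\ref{Eq: cut}), so they postpone chaining by at most the factor $K$. We do not claim that the methods of Theorem \ref{Th: grid} are faithful or efficient. Finally, Theorem \ref{Th: char} assumes strictly increasing heights, and we do not know a characterization for linkage functions with inversions.

\end{document}
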